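# Exactly non-invasive, derivative free continuation of limit cycles in strongly nonlinear autonomous systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We present two control-based continuation algorithms for limit cycles of autonomous systems. Both act on a Poincaré section, and neither uses a model or estimates a Jacobian. The first applies to a single degree of freedom oscillator with known mass and an arbitrary $C^2$ nonlinearity. We prove, without averaging, that for any positive feedback gain, any nonzero arclength gain and a small enough step, it follows every compact regular branch of cycles transverse to the section, folds included. At each step the control force converges exponentially to zero. The second algorithm does the same for smooth systems of any dimension, possibly with a single actuator, provided that the state is measured exactly and that a controllability rank condition holds. Finally, we show that a finite-dimensional analytic controller cannot stabilize an unstable cycle of an analytic oscillator and remain exactly non-invasive under all small perturbations of that oscillator.

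## 1 Introduction

Unstable limit cycles organize the bifurcation diagram of a self-sustained oscillator, but they cannot be observed by letting an experiment run. Control-based continuation reveals them with a feedback that stabilizes a cycle and vanishes on it. Sieber and Krauskopf [2] find the control target by quasi-Newton iterations on its Fourier coefficients. Later methods avoid the Jacobian through fixed point iterations [3] or adaptive filters [4], and pass turning points by means of an arclength controller [5, 6].

The closest work to ours is that of Gourc, Caron, Silva, Vergez and Cochelin [1]. They consider $\ddot x+x=\epsilon g(x,\dot x,\mu)$, with $g$ odd and $\epsilon\ll1$, and combine a derivative feedback, a phase-locked loop and an arclength controller. For the averaged equations and a small step, they obtain local stability under two inequalities. The derivative gain must exceed twice the growth rate of the cycle, and the amplitude must stay below a ceiling set by the gains. The sign of the arclength gain selects the direction of continuation. Their target has one harmonic, so the force does not vanish when the response has several. They identify this as their main limitation and suggest adaptive filters as a remedy.

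Other rigorous results rely on knowledge of the system. Sieber [7] proves that delayed feedback, applied in short pulses, stabilizes a generic cycle, with gains built from its monodromy matrix. The adaptive controllers of [8, 9] need the structure of the nonlinearity, apart from a scalar case in [8]. Control on a Poincaré section goes back to Ott, Grebogi and Yorke [10]. It was used for tracking in [11, 12], with an identified linearization.

This paper establishes three results. The first two concern regular branches of cycles that cross a fixed section transversally.

- **Theorem 1** removes from the result of [1] the weak nonlinearity, the oddness, the averaging and both inequalities on the gains. The controller is exactly non-invasive, and only the step must be small. With suitable gains, convergence also holds for finite steps and from any initial arclength angle.
- **Theorem 2** extends exact, model-free path following to any dimension and any number of unstable multipliers, under a rank condition and with exact state measurement.
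- **Proposition 3** shows that finitely many adaptive filters cannot make the controller of [1] exactly non-invasive on unstable cycles for all nearby oscillators. This is why we change the controller.

Several tools are borrowed. The parametrization by an angle comes from [1, 6]. Pulses of variable width were used to control chaos in [13]. Lemma 3 is a form of the classical compass search estimate [14], and probing an unknown plant during short windows appears in [15]. Proposition 3 is in the spirit of the obstruction to robust output regulation found in [16].

Section 2 describes the controllers and Section 3 analyzes them. Section 4 gives examples.

## 2 Problem statement and design of the controller

We consider the oscillator

$$\ddot x=F(x,\dot x,\mu)+u, \tag{1}$$

where $F$ is an unknown $C^2$ function, $\mu$ is the bifurcation parameter and $u$ is the control force. We also consider the general system

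$$\dot z=f(z,\mu,u),\qquad z=(x,s)\in\mathbb R\times\mathbb R^m,\quad u\in\mathbb R^n, \tag{2}$$

where $f$ is an unknown $C^\infty$ function. The oscillator has this form with $m=n=1$ and $s=\dot x$. A motion is *free* if $u\equiv0$ and $\mu$ is constant.

We impose the four requirements of [1] on the actual equations of motion. The controller must converge to a cycle, stabilize it, be non-invasive, and pass turning points. Non-invasive means that the limiting motion is free.

### 2.1 Phase trigger

A trigger replaces the phase-locked loop. A *crossing* is an instant at which $x$ passes through zero upwards. At each crossing the controller chooses a target $p=(\mu,\xi)$ and sets the parameter to $\mu$. It then acts briefly, so that the motion continues almost as if the crossing had occurred at $s=\xi$. The trigger is disabled during this action. The period of the cycle is never needed.

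### 2.2 Derivative feedback controller

For the oscillator we write $\xi=G$. Let $v_k$ be the velocity at crossing $k$, let $G_k$ be its target, and put $w_k=G_k-v_k$. The controller applies the single pulse

$$u=K_d\,\operatorname{sgn}(w_k)\sqrt{|w_k|}\quad\text{for a time}\quad \tau_k=\sqrt{|w_k|}/K_d, \tag{3}$$

with $K_d>0$. Then $u=0$ until the next crossing. The impulse equals $w_k$, and both the height and the width of the pulse vanish with the error.

### 2.3 Arc controller

The target lies on the circle $S$ of centre $p_c=(\mu_c,G_c)$ and radius $\Delta$, parametrized by $p(\eta)=(\mu(\eta),G(\eta))=p_c+\Delta(\cos\eta,\sin\eta)$. The angle $\eta\in\mathbb R$ integrates the amplitude error:

$$e_k=v_k-G(\eta_{k-1}),\qquad \eta_k=\eta_{k-1}+K_ie_k,\qquad (\mu_k,G_k)=p(\eta_k), \tag{4}$$

with $K_i\neq0$. The initial instant, at which $x=0$, counts as crossing $0$. The user chooses $\eta_0$, and we set $e_0=v_0-G(\eta_0)$.

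To follow a branch, we *restart* every $\lceil\Delta^{-2}\rceil$ crossings: $p_c$ is moved to the current target and $\eta$ is kept.

### 2.4 Search controller for general systems

For system (2), the two feedback laws are replaced by comparisons. Given a point $\zeta\in\mathbb R^k$, a mesh $\sigma$ and a way of scoring points, a *poll* scores the $2k$ points $\zeta+\sigma b$, where $b$ is plus or minus a coordinate vector. It then replaces $\zeta$ by one of these points with lowest score.

Fix an integer $r\ge0$ and a smooth function $\psi$ with compact support in $(0,1)$ and integral one. Put $\beta=1/(10r+10)$.

**Reset.** At a crossing, taken as time $0$, let $w=\xi-s$. If $w=0$, do nothing. Otherwise put

$$N=|w|^{-\beta},\qquad \tau=N^{-5},\qquad \sigma=|w|/N,$$

and divide time into slots of length $\tau$.

1. Apply no input during $4r+3$ slots. Let $\Pi$ be the polynomial of degree at most $4r+3$ that interpolates $z$ at times $0,\tau,\dots,(4r+3)\tau$.
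2. In each later slot $[t_0,t_0+\tau]$, apply a pulse
$$u(t)=\sum_{j=0}^r\alpha_j\,\tau^{-j-1}\psi^{(j)}\big((t-t_0)/\tau\big)$$
with coefficient $\alpha=(\alpha_0,\dots,\alpha_r)\in\mathbb R^{n(r+1)}$. To *try* a point $\zeta$, choose $\alpha$ so that the coefficients used so far in this reset sum to $\zeta$. The score is $|z-\Pi-(0,w)|$ at the end of the slot.
3. Starting from $\zeta=0$, perform $\lceil N^2\rceil$ polls of mesh $\sigma$. End by trying the final point.

**Arclength loop.** Given a centre $p_c=(\mu_c,\xi_c)$ and a unit vector $\mathbf d$, the targets are

$$p(\eta)=(\mu(\eta),\xi(\eta))=p_c+\Delta\mathbf d+Q\eta,\qquad \eta\in\mathbb R^m,$$

where $Q$ is an isometry onto $\mathbf d^\perp$. To *test* $\eta$, perform a reset with target $p(\eta)$ and wait for the next crossing $s^+$. The error is $e=s^+-\xi(\eta)$ and the score is $|e|$.

Put $\gamma=1/\log(1/\Delta)$. A *round* first tests the current $\eta$, which gives a mismatch $w$ before the reset and an error $e$ after it. It then performs one poll of mesh $\gamma\max(|e|,|w|/2)$. A round therefore lasts $2m+1$ periods.

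We start from $\eta=0$ and restart every $\lceil\log^3(1/\Delta)\rceil$ rounds. At a restart, $\mathbf d$ becomes the direction of $p(\eta)-p_c$, the centre becomes $p(\eta)$, and $\eta$ returns to $0$. This controller depends only on $m,n,r$ and $\Delta$.

## 3 Theoretical analysis

Below, $c$ and $C$ denote positive constants. They may depend on the system, the branch and the gains, but not on $\Delta$ or on the position along the branch, unless a fixed circle is being considered.

### 3.1 Uncontrolled system

Let $\Omega$ be the set of $p=(\mu,\xi)$ such that the free motion from $(0,\xi)$ starts with $\dot x>0$, and the next two zeros of $x$ exist and are simple. Let $P(p)$ be the value of $s$ at the second of these zeros, and put

$$D(p)=P(p)-\xi .$$

The set $\Omega$ is open, $D$ is as smooth as the system, and the zeros of $D$ are free cycles.

A *regular branch* is a $C^2$ arc $q:[0,\Lambda]\to\Omega$, with $|q'|=1$, along which $D=0$ and $D'$ has rank $m$. Folds are allowed, and nothing is assumed about stability. By the implicit function theorem and compactness, $q$ extends slightly beyond its ends. Moreover, in a ball of fixed radius around any $q(\ell)$, the zeros of $D$ form a single arc of $q$.

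For the oscillator, the vector $\mathbf t=(-D_G,D_\mu)$ is tangent to the branch. In the setting of [1], $D=2\pi\epsilon f_1+O(\epsilon^2)$, where $f_1$ is the averaged amplitude function. At leading order, $\mathbf t$ is thus a positive multiple of the tangent used there.

### 3.2 Reduced equations

The following estimate takes the place of averaging.

**Lemma 1.** *Let $\mathcal K\subset\Omega$ be compact and $W>0$. There are $\tau_0,C>0$ with the following property. Let $(\mu,G)\in\mathcal K$ and $v\ge0$, with $w=G-v$ satisfying $|w|\le W$. Start (1) from $(0,v)$ and apply the force $w/\tau$ for a time $\tau\le\tau_0$. Then the next crossing exists, and its velocity satisfies*

$$|v^+-P(\mu,G)|\le C\tau|w|.$$

*Proof.* Let $\bar x$ be the free motion from $(0,G)$, and put $y=x-\bar x$. For small $\tau_0$, both motions stay in a fixed bounded set during the pulse. Hence

$$\ddot y=w/\tau+O(|y|+|\dot y|),\qquad y(0)=0,\quad \dot y(0)=-w.$$

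Gronwall's lemma gives $|y|+|\dot y|\le C|w|$ on $[0,\tau]$. The impulse cancels $\dot y(0)$, so integrating gives $|y(\tau)|+|\dot y(\tau)|\le C\tau|w|$. Also $x(\tau)=\tau(v+G)/2+O(\tau^2)>0$, so no spurious crossing follows the pulse.

After time $\tau$ both motions are free and remain $O(\tau|w|)$ apart over the return time. The zeros of $\bar x$ are simple, and the estimate follows. ∎

Assume $S\subset\Omega$ and put $h(\eta)=D(p(\eta))$. By (4), $|w_k|\le(1+|K_i|\Delta)|e_k|$. Whenever Lemma 1 applies, the closed loop therefore satisfies

$$|e_{k+1}-h(\eta_k)|\le\frac{C}{K_d}|e_k|^{3/2},\qquad \eta_{k+1}=\eta_k+K_ie_{k+1}, \tag{5}$$

where $C$ is independent of $K_d$.

**Lemma 2.** *Let $K,E>0$ and $0\le\rho\le1/6$. Let $h\in C^1(\mathbb R)$ satisfy $K|h'|\le1$ and $|h|\le E/2$. Suppose that $|e_k|\le E$ implies*

$$|e_{k+1}-h(\eta_k)|\le\rho|e_k|,\qquad \eta_{k+1}=\eta_k+Ke_{k+1}.$$

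*Suppose also that $|e_0|\le E$ and $\eta_0\in[a,b]$, where $h(a)\ge\rho E$ and $h(b)\le-\rho E$. Then $|e_k|\le E$ and $\eta_k\in[a,b]$ for all $k$. Moreover $e_k\to0$, and $\eta_k$ converges to a zero of $h$.*

*Proof.* The bound on $e_k$ follows by induction. The map $\eta\mapsto\eta+Kh(\eta)$ is nondecreasing, so $\eta_k\le b$ gives $\eta_{k+1}\le b+Kh(b)+K\rho E\le b$. The lower bound is symmetric.

Let $H$ be a primitive of $h$. Taylor's formula gives

$$H(\eta_{k+1})-H(\eta_k)\ge Kh(\eta_k)e_{k+1}-\tfrac K2e_{k+1}^2\ge K\left(\tfrac5{12}e_{k+1}^2-\tfrac1{12}e_k^2\right).$$

Since $H$ is bounded on $[a,b]$, summation gives $\sum e_k^2<\infty$. Thus $h(\eta_k)\to0$ and $\eta_{k+1}-\eta_k\to0$. The limit points of $\eta_k$ form an interval on which $h=0$.

Suppose that this interval has positive length. Choose a large $k$ with $\eta_k$ near its midpoint. While the angle remains in the interval, $|e|$ decreases by a factor at most $1/6$ at each step. The angle then moves by at most $K|e_k|/5$ in total, so it stays near the midpoint forever. This is a contradiction. ∎

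### 3.3 Controlled oscillator

**Theorem 1.** *Consider the oscillator (1) with the controller (3)–(4), where $K_d>0$ and $K_i\ne0$. In (a) and (b), the circle $S\subset\Omega$ is fixed.*

**(a) Fixed points and stability.** *The fixed points of the map $(e_k,\eta_k)\mapsto(e_{k+1},\eta_{k+1})$ correspond exactly to the free cycles $p^*\in S$, and $u\equiv0$ on them. Their multipliers are $0$ and $1-\chi$, where*

$$\chi=K_i\,\mathbf t(p^*)\cdot(p^*-p_c).$$

*They are exponentially stable if $0<\chi<2$ and unstable if $\chi\notin[0,2]$, whatever the value of $K_d$.*

**(b) Convergence from any angle.** *Suppose that $D$ takes both signs on $S$ and that $|K_i|\Delta\max_S|\nabla D|\le1$. Let $\bar v>0$. If $K_d$ is large enough, then for every $\eta_0$ and every $v_0\in[0,\bar v]$, the motion converges to a free cycle on $S$ and $u\to0$.*

**(c) Path following for arbitrary gains.** *Let $q$ be a regular branch, oriented so that $K_i\,\mathbf t\cdot q'>0$. Call a start admissible at $\ell\in[0,\Lambda]$ if*

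$$|p_c-q(\ell)|\le\Delta^2,\qquad |v_0-G_c|\le\Delta,$$

*and $(\cos\eta_0,\sin\eta_0)$ makes an angle of at most $3$ radians with $q'(\ell)$. There is $\Delta_0>0$ such that the following holds for $\Delta\le\Delta_0$. From any start admissible at $\ell$, with the centre held fixed,*

$$|p(\eta_k)-p^*|+|v_k-G^*|+K_d^2|w_k|\le C\Delta(1-c\Delta)^k, \tag{6}$$

*where $p^*=(\mu^*,G^*)=q(\ell')$ and $\ell'=\ell+\Delta+O(\Delta^2)$. If $\ell'\le\Lambda$, the restart of Section 2.3 is admissible at $\ell'$. The controller thus traverses the whole branch in $O(1/\Delta)$ steps.*

The term $K_d^2|w_k|$ in (6) is the squared height of the pulse, so the force decays exponentially.

*Proof of (a).* At a fixed point, (4) forces $e=0$. Then $w=0$, no pulse is applied, and $h(\eta)=0$. The converse is immediate.

Near such a point the pulse is short for every $K_d$, so (5) holds. The map is therefore differentiable at the fixed point, with linear part

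$$(e,\delta\eta)\mapsto\big(h'\,\delta\eta,\ (1+K_ih')\,\delta\eta\big).$$

Since $h'=\Delta(D_G\cos\eta-D_\mu\sin\eta)=-\mathbf t\cdot(p^*-p_c)$, the multipliers are as stated. The stability claims follow by linearization.

*Proof of (b).* Changing the signs of $h$, $e$ and $K_i$ together leaves (5) unchanged, so we may take $K=K_i>0$. Choose $E\ge2\max|h|$ large enough to bound all the allowed $|e_0|$.

For large $K_d$, Lemma 1 applies whenever $|e_k|\le E$. Then (5) gives the recursion of Lemma 2 with $\rho=C\sqrt E/K_d$. As $h$ is periodic, there are $a<\eta_0<b$ with $h(a)=\max h>0$ and $h(b)=\min h<0$. All the hypotheses of Lemma 2 hold once $K_d$ exceeds a threshold independent of $\eta_0$ and $v_0$. Hence $\eta_k$ converges to a zero of $h$ and $w_k\to0$.

*Proof of (c).* Make the same change of signs, and let $\phi$ be the polar angle of $q'(\ell)$. Taylor expansion at $q(\ell)$ gives, in the $C^1$ norm,

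$$h(\eta)=\Delta|\nabla D(q(\ell))|\sin(\phi-\eta)+O(\Delta^2).$$

For small $\Delta$, the function $h$ has exactly one zero $\eta^*=\phi+O(\Delta)$ in $I=[\phi-3,\phi+3]$. On $I$ we can write

$$h(\eta)=-\lambda(\eta)(\eta-\eta^*),\qquad c\Delta\le\lambda(\eta)\le C\Delta .$$

The point $p^*=p(\eta^*)=q(\ell)+\Delta q'(\ell)+O(\Delta^2)$ is a zero of $D$. It therefore equals $q(\ell')$ with $\ell'=\ell+\Delta+O(\Delta^2)$.

We have $|e_0|\le2\Delta$. Apply Lemma 2 on $I$, with $E=C\Delta$ and $\rho=O(\sqrt\Delta)$. Its hypotheses hold for small $\Delta$, because $|h|\ge c\Delta$ at both ends of $I$. Thus $\eta_k$ stays in $I$. With $\delta_k=|\eta_k-\eta^*|$ and $\lambda_k=\lambda(\eta_k)$,

$$\delta_{k+1}\le(1-K\lambda_k)\delta_k+K\rho|e_k|,\qquad |e_{k+1}|\le\lambda_k\delta_k+\rho|e_k|. \tag{7}$$

The quantity $V_k=\delta_k+K|e_k|/2$ then satisfies

$$V_{k+1}\le\max(1-K\lambda_k/2,\ 3\rho)\,V_k\le(1-c\Delta)V_k .$$

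Hence $\delta_k\le C(1-c\Delta)^k$. The second inequality in (7) gives $|e_k|\le C\Delta(1-c\Delta)^k$, and (6) follows.

After $\lceil\Delta^{-2}\rceil$ crossings, the right side of (6) is $o(\Delta^2)$. The angle is then within $O(\Delta)$ of the direction of $q'(\ell')$. The restart is therefore admissible. ∎

**Remark (noise).** Suppose that each velocity reading has an error of at most $\nu\le c_1\Delta$, with $c_1$ small. The pulse then aims at a target displaced by at most $\nu$, so the measured errors satisfy (5) with an extra term $C\nu$. In the proof of (c), the bound $|e_k|\le E$ and the invariance of $I$ persist, and $V_{k+1}\le(1-c\Delta)V_k+C\nu$. For a fixed centre, this gives $\limsup|p(\eta_k)-p^*|\le C\nu$, with $C$ independent of $\Delta$.

### 3.4 Controlled systems of any dimension

Along the free motion from $(0,\xi)$, put $A(t)=\partial_zf$ and $B_0(t)=\partial_uf$. Define

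$$B_{j+1}=AB_j-\dot B_j,\qquad \mathcal B(\mu,\xi)=[B_0(0),\dots,B_r(0)].$$

We assume the controllability condition of Silverman and Meadows [17] for the linearized system:

$$\operatorname{rank}\mathcal B(q(\ell))=m+1\quad\text{for all }\ell\in[0,\Lambda]. \tag{8}$$

The controller does not know $\mathcal B$.

**Theorem 2.** *Let $q$ be a regular branch of (2) satisfying (8), and use the controller of Section 2.4 with exact measurements of $z$. Call a start admissible at $\ell\in[0,\Lambda]$ if the first crossing $s_0$ and the data $p_c,\mathbf d$ satisfy*

$$|p_c-q(\ell)|\le\Delta^2,\qquad |s_0-\xi_c|\le\Delta,\qquad \mathbf d\cdot q'(\ell)\ge1/2 .$$

*There is $\Delta_0>0$ such that the following holds for $\Delta\le\Delta_0$ and any start admissible at $\ell$.*

*The hyperplane of targets contains a point $p^*=(\mu^*,\xi^*)=q(\ell')$ with $\Delta/2\le\ell'-\ell\le3\Delta$. With the centre held fixed, this free cycle is exponentially stable in closed loop. Throughout round $j$, the targets $p$, the crossings $s$ and the input satisfy*

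$$|p-p^*|+|s-\xi^*|+|u|^2\le C\Delta(1-c\gamma)^j. \tag{9}$$

*If $\ell'\le\Lambda$, the restart is admissible at $\ell'$. The whole branch is traversed in $O(\Delta^{-1}\log^3(1/\Delta))$ periods.*

The proof uses one estimate on polls twice, first inside a reset and then in the arclength loop.

**Lemma 3.** *Let $M$ be a matrix with $k$ columns such that $\|M\|\le L$ and $|M^Ty|\ge\kappa|y|$ for all $y$, where $\kappa>0$. Put $a=\kappa/\sqrt k$ and $C_0=L^2/a+L+a$. Suppose that*

$$|y_b-y-\sigma Mb|\le a\sigma/12$$

*for each of the $2k$ poll directions $b$. Let $b^*$ minimize $|y_b|$, and suppose that $|y^+-y-\sigma Mb^*|\le a\sigma/12$. Then*

$$|y^+|\le\max(|y|-a\sigma/4,\ C_0\sigma).$$

*Proof.* If $|y|<L^2\sigma/a$, then $|y^+|\le C_0\sigma$. Otherwise, choose $b$ with $y\cdot Mb\le-a|y|$. This is possible because some coordinate of $M^Ty$ has modulus at least $a|y|$. Then

$$|y+\sigma Mb|^2\le|y|^2-2a\sigma|y|+L^2\sigma^2\le(|y|-a\sigma/2)^2 .$$

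Since $|y|\ge a\sigma$, we obtain

$$|y^+|\le|y_{b^*}|+a\sigma/6\le|y_b|+a\sigma/6\le|y|-a\sigma/4. \qquad ∎$$

**Lemma 4.** *Let $\mathcal K\subset\Omega$ be a compact set on which $\mathcal B$ has rank $m+1$. For a target $p\in\mathcal K$ and $|w|$ small enough, uniformly on $\mathcal K$, the reset satisfies*

$$|u|\le C|w|^{1/2},\qquad |s^+-P(p)|\le C|w|^{1+\beta}.$$

*Proof.* We have $|w|=N^{-10r-10}$ and $\sigma=N^{-10r-11}$, with $N$ large. The reset uses $O(N^2)$ slots, so its duration is $T=O(N^{-3})$. Consecutive tried points differ by at most $3\sigma$. Hence $\bar u=\sup|u|$ satisfies

$$\bar u\le C\sigma N^{5r+5}\le C|w|^{1/2},\qquad \bar u^2\le C\sigma/N .$$

Let $\bar z$ be the free motion from $(0,s)$, at the new value of $\mu$. Evaluate $A$, $B_j$ and $\mathcal B$ along $\bar z$, and let $\Phi$ be the transition matrix of $A$. The least singular value of $\mathcal B$ is bounded below, since $s$ is close to $\xi$. Gronwall's lemma gives $|z-\bar z|\le CT\bar u$ on $[0,T]$. Variation of constants then gives

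$$z(t)-\bar z(t)=\int_0^t\Phi(t,t')B_0(t')u(t')\,dt'+O(\bar u^2).$$

We have $\partial_{t'}\big(\Phi(t,t')B_j(t')\big)=-\Phi(t,t')B_{j+1}(t')$. Integrating by parts, a completed pulse of coefficient $\alpha$ contributes

$$\sum_{j=0}^r\int\Phi(t,t')B_j(t')\alpha_j\,\tau^{-1}\psi\big((t'-t_0)/\tau\big)\,dt'=\mathcal B\alpha+O(T|\alpha|).$$

These errors add up to $O(N^2T\sigma)=O(\sigma/N)$. The interpolation remainder on $[0,T]$ satisfies

$$|\bar z-\Pi|\le CT^{4r+4}\le CN^{-12r-12}\le C\sigma/N .$$

At the end of any slot in which $\zeta$ is tried, we therefore have

$$z-\bar z=\mathcal B\zeta+O(\sigma/N),\qquad z-\Pi=\mathcal B\zeta+O(\sigma/N).$$

For large $N$, Lemma 3 applies to each poll, with $M=\mathcal B$ and $y=\mathcal B\zeta-(0,w)$. Initially $|y|=N\sigma$. If $N\ge4/a$, then $|y|\le C_0\sigma$ after $\lceil N^2\rceil$ polls. Thus

$$z(T)=\bar z(T)+(0,w)+O(\sigma).$$

The free motion from $(0,\xi)$ equals $\bar z(T)+(0,w)+O(T|w|)$ at time $T$, and $T|w|=O(\sigma)$. The two motions are thus $O(\sigma)$ apart when the reset ends. Also $x(T)\ge cT-C\sigma>0$, since $T\ge N^{-5}$. As in Lemma 1, the next crossing is $P(p)+O(\sigma)$, and $\sigma=|w|^{1+\beta}$. ∎

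*Proof of Theorem 2.* Condition (8) holds on a compact neighbourhood of the branch, where Lemma 4 applies. The equation $\mathbf d\cdot(q(\ell')-p_c)=\Delta$ has a solution

$$\ell'=\ell+\frac{\Delta}{\mathbf d\cdot q'(\ell)}+O(\Delta^2).$$

This gives $p^*=p(\eta^*)$, with $|\eta^*|\le C\Delta$.

Put $R(\eta)=D(p(\eta))$ and $M=D'(q(\ell))Q$. The kernel of $D'(q(\ell))$ is spanned by $q'(\ell)$, and $\mathbf d\cdot q'(\ell)\ge1/2$. Hence $M$ has a uniformly bounded inverse. On the ball $|\eta|\le\Delta^{1/3}$ we have $\|R'-M\|\le C\Delta^{1/3}$, and therefore

$$c|\eta-\eta^*|\le|R(\eta)|\le C|\eta-\eta^*| .$$

At the beginning of a round, with $\eta$ in this ball, define

$$V=\max\big(|R(\eta)|,\ |w|/2\big),\qquad w=\xi(\eta)-s .$$

Up to constant factors, $V$ equals $|p(\eta)-p^*|+|s-\xi^*|$. If $V=0$, the motion is free and $\eta$ does not move. Suppose that $0<V\le\sqrt\Delta$. Then $|\eta|\le C\sqrt\Delta$, so all the points tested in the round lie in the ball.

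By Lemma 4, the first test returns $e=R(\eta)+O(V^{1+\beta})$. The mesh $\sigma$ of the poll therefore lies in $[\gamma V/2,\,2\gamma V]$.

By induction over the tests of the round, every mismatch is at most $3V$ and every error is at most $2V$, for small $\Delta$. Indeed, a mismatch is at most the preceding error plus $2\sigma$. By Lemma 4, the error it produces is at most $V+C\sigma+C(3V)^{1+\beta}$.

The test of $\eta+\sigma b$ thus returns

$$e_b=R(\eta)+\sigma Mb+O(\Delta^{1/3}\sigma)+O(V^{1+\beta}).$$

Both remainders are $o(\sigma)$ as $\Delta\to0$, because

$$V^{1+\beta}/\sigma\le2\Delta^{\beta/2}\log(1/\Delta).$$

The same expansion holds for $R(\eta+\sigma b)$. Lemma 3 gives, for the updated point $\eta^+$,

$$|R(\eta^+)|\le\max(V-a\sigma/4,\ C_0\sigma)\le(1-a\gamma/8)V .$$

If $b$ is the last direction tested, the next mismatch satisfies

$$|w^+|\le|e_b|+2\sigma\le(1+C\gamma)V\le3V/2 .$$

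Hence $V^+\le(1-a\gamma/8)V$. This proves exponential stability. An admissible start has $V\le C\Delta$, so (9) follows, the bound on $u$ coming from Lemma 4.

After $\lceil\log^3(1/\Delta)\rceil$ rounds, $V\le C\Delta\exp(-c\log^2(1/\Delta))=o(\Delta^2)$. The new direction is $q'(\ell')+O(\Delta)$. The restart is therefore admissible, and $O(1/\Delta)$ steps cover the branch. ∎

### 3.5 Analytic controllers

Consider a controller for (1) of the form

$$\dot y=g(y,x,\dot x),\qquad u=U(y,x,\dot x),\qquad \mu=\mathsf m(y), \tag{10}$$

where $y$ has finitely many components, some of which may be angles, and $g,U,\mathsf m$ are real analytic. This class contains the controller of [1], with or without finitely many additional Fourier adaptive filters.

**Proposition 3.** *Let $F$ be real analytic. Suppose that the closed loop (1), (10) has a periodic orbit whose nontrivial multipliers lie inside the unit circle. Suppose that this orbit is non-invasive and projects onto a free cycle with a multiplier larger than one. Then there are polynomials $\varphi(x,\dot x)$, arbitrarily small in $C^1$ on a compact neighbourhood of the cycle, such that the continued closed-loop orbit for $F+\varphi$ is invasive.*

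*Proof.* Write $v=\dot x$, and let $Y$ be the closed-loop vector field. The perturbed field is $Y+\varphi\,\partial_v$. Denote its periodic orbit by $X_\varphi(t)$, started on a fixed transversal.

Suppose that $X_\varphi$ is non-invasive for all polynomials $\varphi$ in a small open $C^1$ ball. Let $\mathcal Z$ be the space of analytic functions that vanish on all these orbits. It contains $U$, and it contains $Y\mathsf m=\dot\mu$.

We claim that $\mathcal Z$ is invariant under $\partial_v$ and $Y$. Let $\omega\in\mathcal Z$. Differentiation along an orbit gives

$$(Y\omega+\varphi\,\partial_v\omega)(X_\varphi(t))=0. \tag{11}$$

Replace $\varphi$ by $\varphi+\lambda\theta$, where $\theta$ is a polynomial, and differentiate at $\lambda=0$. By variation of constants and hyperbolicity, the variation of the orbit over one period is at most $C\oint|\theta(X_\varphi)|\,dt$, with $C$ independent of $\theta$. Hence

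$$|\theta\,\partial_v\omega|(X_\varphi(t))\le C\oint|\theta(X_\varphi)|\,dt .$$

The projection of $X_\varphi$ on the $(x,v)$ plane has nonzero velocity, so it visits each point finitely many times per period. By the Weierstrass theorem, we can choose $\theta$ close to $1$ at the given point while making the integral arbitrarily small. Thus $\partial_v\omega\in\mathcal Z$, and (11) gives $Y\omega\in\mathcal Z$. This proves the claim.

Let $\Phi$ be the transition matrix of the linearization along $X_0$, and let $\omega\in\mathcal Z$. The function

$$t'\mapsto d\omega(X_0(t))\,\Phi(t,t')\,\partial_v$$

is analytic. Its $j$-th derivative at $t'=t$ is $\big((\operatorname{ad}_Y^j\partial_v)\,\omega\big)(X_0(t))$, which vanishes by the claim. The function is therefore identically zero.

Consider the variation $\delta X(t)=\Phi(t,0)\partial_v$, with the origin of time chosen so that $v(0)\ne0$. Taking $\omega=U$ gives $\delta u\equiv0$. Taking $\omega=Y\mathsf m$ shows that $\delta\mu$ is constant, and it vanishes at $t=0$.

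So $(\delta x,\delta v)$ solves the variational equation of the free oscillator, with initial value $(0,1)$. This vector is transverse to the unstable cycle, so the solution is unbounded. This contradicts the linear stability of the closed loop. ∎

Adaptive filters may still make the residual force small. The controller (3)–(4) is outside the class (10), since it samples and switches.

## 4 Examples

**Generalized Van der Pol oscillator.** The example of [1] is

$$F=-x+\epsilon\left[(\mu+b_1x^2-x^4)\dot x-b_2x^3\right].$$

Take $b_2\ge0$ and any $\epsilon>0$. The origin is the only equilibrium, so every cycle surrounds it and defines a point of $\Omega$.

Let $y=\partial_\mu x$ along a cycle of period $T$, with $y(0)=\dot y(0)=0$. The function $W=\dot x\dot y-\ddot xy$ satisfies $\dot W=F_{\dot x}W+\epsilon\dot x^2$. Hence

$$D_\mu=\frac{W(T)}G=\frac\epsilon G\int_0^T\dot x(t)^2\exp\left(\int_t^TF_{\dot x}\right)dt>0 .$$

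This is the classical monotonicity of rotated vector fields [18]. Every compact arc of cycles is therefore regular, and Theorem 1(c) applies even in the relaxation regime. A positive $K_i$ always moves towards larger $G$.

**An asymmetric oscillator with an explicit fold.** Consider

$$\ddot x+e^x-1=\epsilon(\mu+2H-H^2)\dot x+u,\qquad H=\tfrac12\dot x^2+e^x-1-x .$$

For free motions, $\dot H=\epsilon(\mu+2H-H^2)\dot x^2$. Each level $H=G^2/2>0$ is thus a cycle for $\mu=H^2-2H$, and there is a fold at $H=1$. The computation above again gives $D_\mu>0$.

The free multiplier is $\exp\big(2\epsilon(1-H)\oint\dot x^2dt\big)$. For $H<1$ it tends to infinity with $\epsilon$. Nevertheless, $K_d=K_i=1$ follows any compact part of the branch for every $\epsilon>0$, once $\Delta$ is small enough.

**Several degrees of freedom.** A fully actuated mechanical system with an unknown invertible mass matrix satisfies (8) with $r=1$.

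Consider next a chain of $k$ masses with a single actuator, placed on the first mass. Suppose that $\ddot x_i$ depends on $\mu,x_{i-1},x_i,x_{i+1},\dot x_i$, and that $\partial\ddot x_i/\partial x_{i-1}\neq0$ for $i\ge2$. In the ordering $(\dot x_1,x_1,\dot x_2,x_2,\dots)$, the matrix $A$ is upper Hessenberg with a nonzero subdiagonal. The last nonzero entry of $B_j$ is then in position $j+1$, so (8) holds with $r=2k-1$. Theorem 2 applies to every regular branch of such a chain.

## 5 Conclusion

Acting on a Poincaré section makes derivative free continuation exactly non-invasive, without weak nonlinearity. For regular branches transverse to the section, and from an admissible start, the tuning rules are as follows.

- For an oscillator of known mass, any $K_d>0$ and any $K_i\ne0$ may be used. The gains impose no amplitude ceiling.
- The sign of $K_i$ selects the direction of continuation, which is preserved through folds.
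- In any dimension, under condition (8), the search controller has no gain to tune.
- In both cases the step $\Delta$ must be below a threshold, which depends on the system, the branch and any chosen gains.

The results are analytical, and we report no simulation or experiment. Branch points, tangencies to the section and uncontrollable modes are not covered. The main limitation is that the reset used in Theorem 2 extrapolates exact measurements over very short slots. Noise has been analyzed only for the oscillator, and a noise-tolerant reset in higher dimension remains to be found.
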